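# WHAT DO LOW-DEGREE TASKS RECOVER AT ARBITRARY WIDTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference for low-degree predictors is known to identify Boolean latent factors when the encoder is a bijection of the cube and the error is zero or exponentially small. We determine what it identifies when the representation has any width, the factors may be dependent or continuous, and the error is constant. We assume that the code has a standard Gaussian or uniform binary distribution, and that each direction carries a vanishing share of the latent second moment. The encoder and the predictor weights are unrestricted.

Our main result is an inverse theorem. Up to any prescribed error, the best degree-$k$ predictor is a mixture of $k$th powers of boundedly many linear probes, and one mixture serves all degrees up to $k$. This characterizes the attainable task accuracies in the high-dimensional limit. Every odd degree forces linear recovery. For cubic tasks, the linear probe error is asymptotically at most $4/3$ times the task error, and this constant is optimal. For concentrated latent laws and Gaussian codes, each odd degree has the same near-optimal codes as direct supervision of the factors. These codes recover independent non-Gaussian factors one by one. A number of random tasks linear in the latent dimension suffices, and is necessary in general.

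## 1 Introduction

A world model can store a fact without making it linearly readable. Othello-GPT, for instance, records whether each disc belongs to the player about to move. Reading black and white from this code takes one linear map on odd turns and another on even turns (Nanda et al., 2023). We ask which departures from a single linear map are compatible with having simple predictors for many tasks.

Zhang et al. (2025) measured simplicity by Fourier degree. They proved that minimizing degree recovers Boolean factors if some tasks read the factors directly, and conjectured that those tasks can often be omitted. Anonymous (2027) settled the exact question for bijections of the cube. In particular, cubic tasks suffice in dimension $d\ge5$. Their proof reconstructs the Hamming graph, so it needs a code with exactly $d$ bits and a world with a product structure. Their approximate guarantee multiplies the task error by a factor exponential in $d$.

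Learned representations are wide, they discard information, and they predict imperfectly. We show that one consequence of bijectivity is enough for a theory of such representations: the code has independent coordinates. This property makes sense at every width, and Gaussian embedding regularizers are designed to produce it.

The main finding is that, as seen by low-degree predictors, every such code is a mixture of boundedly many linear codes. Its accuracy on degree-$k$ tasks is the $k$th moment of the inner product between two independent members of the mixture. Identifiability then reduces to elementary moment inequalities.

**Contributions.**

❶ **Linear recovery at any width.** For odd $k$, the linear probe error is at most twice the degree-$k$ task error, plus an explicit term that vanishes in high dimension (Theorem 1).

❷ **Classification at every error level.** We describe the optimal predictors and determine all limiting accuracy profiles (Theorem 2 and Proposition 1). Cubic accuracy $1/4$ is the exact threshold for forcing nontrivial linear recovery.

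❸ **Optimal codes.** Odd-degree and first-order objectives have the same near-optimizers, even when neither can reach zero error (Theorem 3). Independent factors are recovered individually (Theorem 5).

❹ **Linearly many tasks.** The guarantees hold with $O(d)$ random tasks, uniformly over all encoders, and fail with $o(d)$ tasks (Theorem 4).

## 2 Related Work and Technical Background

**Task complexity and latent recovery.** Anonymous (2027) is the closest work. Our error measure extends their Fourier leakage. Their map $x\mapsto(x_1,x_1x_2,\dots,x_1x_d)$, which preserves every even cumulative degree space, is the prototype of our mixtures. They control the fraction of incorrectly encoded states and obtain exact results in every dimension. We control mean squared error, allow constant leakage, and work in high dimension.

**Polynomial decoders and Gaussian embeddings.** Ahuja et al. (2023) prove affine identifiability for polynomial decoders of matched latent dimension whose coefficient matrices have full column rank. This requires order $d^k$ outputs. Chen et al. (2022) give efficient algorithms for smoothed quadratic and low-rank polynomial transformations of Gaussians. Zhou & Klindt (2026) allow wide representations when the labels are log-linear in the factors. Klindt et al. (2026) recover Gaussian factors by aligning Gaussian embeddings of observed correlated pairs. Our correlated pairs occur only in the proofs, and our latent law need not match the code distribution.

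**Fourier structure and hypercontractivity.** The theorem of Friedgut et al. (2002) and direct sum testing (David et al., 2017) derive structure from nearly perfect agreement. Theorem 2 also covers weak agreement, in the spirit of Dinur & Goldenberg (2008).

The proofs combine several classical ideas. Hypercontractivity limits the agreement obtainable from correlated sources (Bogdanov & Mossel, 2011; Kamath & Anantharam, 2016). Random projections make high-dimensional laws look Gaussian (Diaconis & Freedman, 1984). We also use an energy increment as in Frieze & Kannan (1999), and the iterated noncommutative Khintchine inequality (Lust-Piquard, 1986; Haagerup & Pisier, 1993).

## 3 Problem Setup

Write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, and $\|F\|_q=(\mathbb E|F|^q)^{1/q}$.

A *world* is a random unit vector $U\in\mathbb R^d$. Binary facts $X$ give $U=X/\sqrt d$, and real factors give $U=X/|X|$. Let $R_0$ be the inner product of two independent copies of $U$. Define the *overlap scale*

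$$\sigma=\min\{s>0:\mathbb E e^{|R_0|/s}\le2\}.$$

With $\Sigma=\mathbb E UU^\top$, Appendix A shows that

$$|\mathbb EU|^2\le\sigma,\qquad \|\Sigma\|_{\rm op}\le2\sigma,\qquad \sigma\le\frac{2}{\ln(1/\|\Sigma\|_{\rm op})}.\tag{1}$$

Thus $\sigma\to0$ exactly when $\|\Sigma\|_{\rm op}\to0$. Every isotropic world has $\sigma\le2/\ln d$, and the uniform cube has $\sigma\le2/\sqrt d$.

A *code* is a random vector $Z\in\mathbb R^w$, jointly distributed with $U$, whose law is standard Gaussian or uniform on $\{-1,1\}^w$. The width $w$ and the joint law are arbitrary. The encoder may therefore be discontinuous, lossy, stochastic, or sensitive to nuisance variables.

Let $P_j$ project, entry by entry, onto the Hermite or Walsh polynomials of degree exactly $j$ in $Z$. Put $P_{\le k}=\sum_{j\le k}P_j$. A random degree-$k$ task is $y=\langle A,U^{\otimes k}\rangle$, where $A$ has independent standard Gaussian entries. Its best predictor of degree at most $k$ is $P_{\le k}y$. Averaging over $A$ gives the *accuracy* and *error*

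$$a_k=\|P_{\le k}U^{\otimes k}\|_2^2,\qquad \ell_k=1-a_k.$$

In particular, $\ell_1=\min_{M,b}\mathbb E|U-MZ-b|^2$ is the error of the best linear probe. For a bijection of the uniform cube, $\ell_k$ differs from the leakage of Anonymous (2027) by $O(k^2/d)$. Both quantities put all but that much weight uniformly on the parities of size $k$.

Unless stated otherwise, $o(1)$ tends to zero with $\sigma$ for fixed degrees, uniformly over dimensions, widths, worlds, and codes.

Some restriction on the code distribution is needed. If $X$ is uniform on the cube and $g,h$ are independent random signs, then $(gX,hX,ghX)$ computes every cubic task exactly at degree three. It is nevertheless uncorrelated with $X$.

## 4 Identifiability at Arbitrary Width

### 4.1 Overlap Bounds for Linear Recovery

For $0\le\rho\le1$, let $Z'$ be the usual $\rho$-correlated copy of $Z$. Draw $U$ and $U'$ independently from the conditional laws of the world given $Z$ and $Z'$, and put $R_\rho=\langle U,U'\rangle$. For a vector-valued function $F$ of $(U,Z)$, write $F'=F(U',Z')$. Then

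$$\mathbb E\langle F,F'\rangle=\sum_{j\ge0}\rho^j\|P_jF\|_2^2.\tag{2}$$

Taking $F=U^{\otimes k}$ shows that the moments of $R_\rho$ determine all task accuracies. The next lemma says that, with high probability, the two states are essentially no more similar than their codes.

**Lemma 1 (Overlap bound).** *For every code, $0\le\rho\le1$, and $t\ge0$,*

$$\Pr(|R_\rho|>\rho+t)\le4e^{-t/(4\sigma)}.$$

For odd $k$, define $c_k=\sup_{t<1}(1-t)/(1-t^k)$. Then $c_3=4/3$ and $c_k\le2$.

**Theorem 1 (Odd degrees force linear recovery).** *Every world and every code satisfy the following.*

1. *For every $k\ge1$, $\ \|P_{\le k-1}U^{\otimes k}\|_2^2\le40k\sigma$.*
2. *For every odd $k$, $\ \ell_1\le c_k\ell_k+17\sqrt{k\sigma}$.*

The first statement says that no amount of width lowers the degree of the tasks. The second says that a code attaining the lowest possible degree is linearly readable.

*Proof idea.* The ratio $R_\rho/\rho$ essentially lies in $[-1,1]$, and its $k$th moment is at least $a_k$. If an odd moment is near one, so is the mean. For small $\rho$, that mean is close to $a_1$. Appendix A gives the full proof.

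### 4.2 Classification of Accuracy Profiles

When accuracy is far from one, different states can use different linear maps. We call these maps *charts*. They account for everything that degree-$k$ predictors extract about degree-$k$ tasks.

**Theorem 2 (Inverse theorem).** *For every $k\ge2$ and $\eta>0$, there are $N$ and $\sigma_0>0$ with the following property. Suppose $\sigma\le\sigma_0$, and let $Z$ be any code. There is a $d\times w$ matrix $W=W(U,Z)$, taking at most $N$ values $W_c$ with probabilities $p_c$ and norms $|W_c|\le1$, such that:*

1. *For every fixed matrix $M$, $\ \|\langle U,MZ\rangle-\langle M,W\rangle\|_2\le\eta|M|$.*
2. *For $1\le j\le k$,*
$$\Big|a_j-\sum_{c,c'}p_cp_{c'}\langle W_c,W_{c'}\rangle^j\Big|\le\eta.\tag{3}$$
3. *For $1\le j\le k$,*
$$\Big\|P_{\le j}U^{\otimes j}-\sum_cp_c(W_cZ)^{\otimes j}\Big\|_2\le\eta.$$
4. *$\mathbb E|U-WZ|^2\le1-\sqrt{a_k}+\eta$.*

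The number of charts depends on neither the dimension nor the width.

*Proof sketch.* Each chart is a conditional mean of $UZ^\top$. Lemma 1 bounds these means in norm, so an energy increment stops after boundedly many refinements. A fourth-moment estimate for random matrices then proves (3) for $j=2$. This one identity forces $R_\rho/\rho$ to be close to $\langle W,W'\rangle$, which gives every other degree. See Appendix B. □

There are no further constraints on the profile.

**Proposition 1 (Every mixture occurs).** *Let $v$ be a finitely supported random vector in a Euclidean unit ball, and let $v'$ be an independent copy. There are Gaussian codes for the uniform law on the sphere in $\mathbb R^d$ such that $a_j\to\mathbb E\langle v,v'\rangle^j$ for every $j$ as $d\to\infty$.*

The limits of $(a_1,\dots,a_k)$ as $\sigma\to0$ are therefore exactly the closure of the set of these moment vectors.

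**Corollary 1 (Recovery boundaries).**

1. *For every $k\ge2$ and every code, some single matrix $M$ with $|M|=1$ satisfies*
$$\mathbb E\langle U,MZ\rangle^2\ge a_k-o(1),\qquad \mathbb E\min_{\pm}|U\pm MZ|^2\le2\ell_k+o(1).$$
2. *As $\sigma\to0$, vanishing error on a fixed finite set of degrees forces $\ell_1\to0$ if and only if the set contains an odd degree.*
3. *The bound $\ell_1\le\frac43\ell_3+o(1)$ is attained at every limiting value of $\ell_3$ in $[0,3/4]$. In particular, limiting cubic accuracy above $1/4$ forces positive linear accuracy, whereas accuracy $1/4$ does not.*

Accurate prediction at an even degree thus leaves only one ambiguity, a global sign that may depend on the state. The Othello code has this form.

### 4.3 Population Optimizers

The world and the code distribution may be incompatible with zero error. For example, binary facts are not linear functions of a Gaussian vector. We can still identify the codes preferred by the task objective.

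Call a sequence of latent laws $\mu$ *concentrated* if, for every fixed $p>0$,

$$\sup\{\mathsf W_2(\nu,\mu):\nu\text{ is a probability law with }\nu\le\mu/p\}\to0,$$

where $\mathsf W_2$ is the quadratic Wasserstein distance. Conditioning on an event of constant probability then barely moves the world. Let $\alpha$ be the supremum of $a_1$ over Gaussian codes of all widths.

**Theorem 3 (Equivalence with first-order supervision).** *Consider a concentrated sequence of worlds with $\sigma\to0$ and $\liminf\alpha>0$. Fix an odd $k$. Along this sequence, uniformly over Gaussian codes,*

$$\frac1k\Big(1-\frac{a_k}{\alpha^k}\Big)-o(1)\ \le\ 1-\frac{a_1}{\alpha}\ \le\ c_k\Big(1-\frac{a_k}{\alpha^k}\Big)+o(1).$$

*Consequently, the best degree-$k$ accuracy is $\alpha^k+o(1)$. A sequence of codes is asymptotically optimal at degree $k$ if and only if it is asymptotically optimal at degree one.*

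For these worlds, removing the first-order tasks leaves the asymptotic optimizers unchanged. Appendix C gives the proof.

## 5 Recovery from Finitely Many Tasks

An encoder trained on finitely many tasks can adapt to them. Draw independent degree-$k$ tasks $y_1,\dots,y_m$, and put

$$\widehat\ell_k=\frac1m\sum_{t=1}^m\|y_t-P_{\le k}y_t\|_2^2.$$

Spanning the task space takes order $d^k$ tasks. Far fewer control all encoders at once.

**Theorem 4 (Linear task complexity).** *Fix $k\ge2$.*

1. *If $m\ge d$, then with probability at least $1-e^{-d}$ over the tasks, all worlds and codes simultaneously satisfy*
$$|\widehat\ell_k-\ell_k|\le C_k(d/m)^{1/(2k+2)}.$$
2. *For every $\varepsilon>0$ there is $c>0$ such that the following holds for the uniform cube. If $1\le m\le cd$, a Gaussian code can be chosen from the tasks so that $a_1\le\varepsilon$ and $\mathbb E\widehat\ell_k\le\varepsilon$.*

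The results of Section 4 therefore apply, to any fixed precision, to a code selected using $O(d)$ tasks.

*Proof idea.* By (2), the error depends on the tasks only through a kernel on pairs of states. That kernel converges uniformly once $m\gg d$, whatever the encoder. With $m\ll d$, the task answers are nearly Gaussian and can serve as the code themselves. See Appendix D.

## 6 Recovery of Non-Gaussian Factors

Let $X_1,\dots,X_d$ be independent, with mean zero and variance one. Suppose their laws belong to a fixed finite list, and put $U=X/|X|$, defined arbitrarily at $X=0$. For a standard Gaussian $G$, let $Q_i$ be the nondecreasing function for which $Q_i(G)$ has the law of $X_i$. Put $r_i=\mathbb E[GQ_i(G)]>0$.

**Theorem 5 (Recovery of individual factors).** *Fix an odd $k$ and let $d\to\infty$. The best degree-$k$ accuracy among Gaussian codes of all widths is*

$$\Big(\frac1d\sum_ir_i^2\Big)^k+o(1).$$

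*Every sequence of Gaussian codes attaining this value has unit vectors $v_1,\dots,v_d$ such that*

$$\frac1d\sum_i\mathbb E\big(X_i-Q_i(\langle v_i,Z\rangle)\big)^2\to0.$$

Recovery error vanishes although task error generally does not. For uniform binary facts, the best accuracy is $(2/\pi)^k+o(1)$. In every asymptotically optimal code, the signs of linear functions recover all but a vanishing fraction of the facts. Appendix E gives the proof.

## 7 Conclusion

For Gaussian and uniform binary codes, the low-degree preference has a complete high-dimensional description. Task accuracies are moments of the overlap between boundedly many linear charts. High accuracy at an odd degree forces the charts to agree, while an even degree determines them up to sign. These conclusions hold at every width and require only linearly many tasks.

The results concern population errors over states and assume that the code has exactly the stated distribution. They do not provide a training algorithm, and our bound on the number of charts is exponential in a power of $1/\eta$.

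## A Overlap Calculations

### A.1 Standard facts

Identity (2) and the hypercontractive inequality

$$\mathbb E[fg']\le\|f\|_{1+\rho}\|g\|_{1+\rho}\tag{4}$$

are standard for functions of $Z$ (O'Donnell, 2014, Chapters 9–11). Conditioning on $Z$ extends them to functions of $(U,Z)$. For both code distributions and all fixed matrices $A,M$, we also have

$$\operatorname{Var}(Z^\top AZ)\le2|A|^2,\qquad \|MZ\|_4^4\le3|M|^4,\qquad \|MZ\|_q\le C_q|M|.\tag{5}$$

To prove (1), use $e^x\ge1+x+x^2/2$ for $x\ge0$. This gives $|\mathbb EU|^2=\mathbb ER_0\le\sigma$ and $\operatorname{tr}\Sigma^2=\mathbb ER_0^2\le2\sigma^2$. Conversely, convexity and $|R_0|\le1$ give

$$\mathbb Ee^{s|R_0|}\le1+e^s\,\mathbb E|R_0|\le1+e^s\|\Sigma\|_{\rm op}^{1/2}.$$

Choosing $e^s=\|\Sigma\|_{\rm op}^{-1/2}$ proves the last bound in (1).

On the uniform cube, $R_0$ is an average of $d$ independent signs. Comparison with Gaussian moments gives

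$$\mathbb Ee^{sR_0^2}\le(1-2s/d)^{-1/2}\qquad(0\le s<d/2).\tag{6}$$

Since $\sqrt d|R_0|/2\le(1+dR_0^2)/4$ and $e^{1/4}\sqrt2<2$, we get $\sigma\le2/\sqrt d$.

### A.2 Proof of Lemma 1

Put $s=1/(4\sigma)$ and $q=1+\rho\le2$. For an independent standard Gaussian $g\in\mathbb R^d$, define $f_\pm=\exp(\pm\sqrt s\langle g,U\rangle)$. Apply (4) to $f_+$ and $f_\pm$ with $g$ fixed, and then average over $g$. Since $|U\pm U'|^2=2(1\pm R_\rho)$,

$$\mathbb Ee^{s(1\pm R_\rho)}\le\mathbb E_g\|f_+\|_q\|f_\pm\|_q\le\mathbb E_g\|f_+\|_q^2.$$

The last step uses Cauchy–Schwarz and the symmetry of $g$. By Jensen's inequality,

$$\mathbb E_g\|f_+\|_q^2\le\big(\mathbb E_g(\mathbb E_Uf_+^q)^2\big)^{1/q}=\big(\mathbb Ee^{q^2s(1+R_0)}\big)^{1/q}\le2e^{qs},$$

because $q^2s\le1/\sigma$. Hence $\mathbb Ee^{s(\pm R_\rho-\rho)}\le2$. Apply Markov's inequality for both signs. □

### A.3 Proof of Theorem 1

Suppose $8k\sigma\le\rho\le1$, and put $\xi=R_\rho/\rho$. Lemma 1 gives

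$$\mathbb E(|\xi|^k-1)_+\le\int_0^\infty ke^{kt}\cdot4e^{-\rho t/(4\sigma)}\,dt\le\frac{32k\sigma}{\rho}.\tag{7}$$

By (2),

$$\mathbb E\xi^k=\sum_{j\ge0}\rho^{j-k}\|P_jU^{\otimes k}\|_2^2.\tag{8}$$

Therefore $\|P_{\le k-1}U^{\otimes k}\|_2^2\le\rho\,\mathbb E\xi^k\le\rho+32k\sigma$. Taking $\rho=8k\sigma$ proves part 1. If this value exceeds one, part 1 is trivial.

Now let $k$ be odd. Equations (8) and (1) give

$$\mathbb E\xi^k\ge a_k,\qquad \mathbb E\xi\le\sigma/\rho+a_1+\rho.$$

For every real $t$,

$$1-t\le c_k(1-t^k)+c_k(t^k-1)_+.$$

Evaluate at $\xi$, take expectations, and use (7) and $c_k\le2$. We obtain

$$\ell_1\le c_k\ell_k+\rho+65k\sigma/\rho.$$

Take $\rho=8\sqrt{k\sigma}$. If this exceeds one, part 2 is trivial. Otherwise it is admissible and gives the stated bound. □

For later use, part 1 and (8) show that, for fixed $\rho>0$ and $j$,

$$\mathbb E\xi^j=a_j+O(\rho)+o(1),\qquad a_j=\|P_jU^{\otimes j}\|_2^2+o(1).\tag{9}$$

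## B Proof of the Classification

Fix a small $\tau\in(0,1)$. In B.1–B.4, constants in $O(\cdot)$ depend only on $k$, while $o(1)$ refers to $\sigma\to0$ with $k$ and $\tau$ fixed. We choose $\tau$ in terms of $\eta$ at the end.

### B.1 Conditional cross-moments

For an event $E$ of probability $p>0$, determined by $(U,Z)$, put $B_E=\mathbb E[UZ^\top\mid E]$. For $\sigma\le1$ we claim that

$$|B_E|^2\le\sqrt{3/p},\qquad \|B_E\|_{\rm op}^2\le2\sigma/p^2,\qquad |B_E|^2\le1+17\sqrt\sigma/p^2.\tag{10}$$

The first bound follows from $|\langle U,MZ\rangle|\le|MZ|$, Hölder's inequality, and (5). For the second, unit vectors $u,z$ satisfy

$$p\,|u^\top B_Ez|\le\|\langle u,U\rangle\|_2\,\|\langle z,Z\rangle\|_2\le\sqrt{2\sigma}.$$

For the third, apply (2) to $\mathbf 1_EU$ and to $\mathbf 1_E$. Lemma 1 gives $\mathbb E(R_\rho-\rho)_+\le16\sigma$, so

$$\rho p^2|B_E|^2\le\mathbb E[\mathbf 1_E\mathbf 1_E'R_\rho]\le\rho(p^2+\rho p)+16\sigma.$$

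Take $\rho=\sqrt\sigma$.

Now consider any partition into at most $N$ events, with $N$ fixed. Let $B$ equal $B_E$ on each cell $E$. Use the first bound in (10) on cells with $p\le\sigma^{1/8}$, and the other two on the remaining cells. Uniformly over such partitions,

$$\mathbb E\|B\|_{\rm op}^2=o(1),\qquad \mathbb E(|B|^2-1)_+=o(1).\tag{11}$$

### B.2 Construction of the charts

Put $\delta=(\tau/3)^3$ and $N=2^{\lceil2/\delta^2\rceil+1}$. Begin with the trivial partition. Suppose that some $M$ with $|M|=1$ has $\|h_M\|_1>\delta$, where

$$h_M=\langle M,UZ^\top-B\rangle.$$

Split every cell according to whether $h_M\ge0$. The new conditional mean $\widetilde B$ satisfies

$$\mathbb E|\widetilde B|^2-\mathbb E|B|^2=\mathbb E|\widetilde B-B|^2\ge\big(\mathbb E[\operatorname{sign}(h_M)\langle M,\widetilde B-B\rangle]\big)^2=\|h_M\|_1^2>\delta^2.$$

For small $\sigma$, (11) gives $\mathbb E|B|^2\le2$ for every partition with at most $N$ cells. The procedure therefore stops with at most $N$ cells.

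At that point, $\|h_M\|_1\le\delta$ for every unit $M$. Also $\|h_M\|_4\le3$, by (5) and conditional Jensen. Hence $\|h_M\|_2\le\|h_M\|_1^{1/3}\|h_M\|_4^{2/3}\le\tau$.

Define $W=B/\max(1,|B|)$. By (11),

$$\mathbb E|W-B|^2=o(1),\qquad \mathbb E\|W\|_{\rm op}^2=o(1),\tag{12}$$

and, for every $M$,

$$\|\langle U,MZ\rangle-\langle M,W\rangle\|_2\le(\tau+o(1))|M|.\tag{13}$$

Write

$$\mu_j=|\mathbb EW^{\otimes j}|^2=\sum_{c,c'}p_cp_{c'}\langle W_c,W_{c'}\rangle^j.$$

### B.3 The quadratic level

Consider a tensor $T_{ia,jb}$ with $i,j\in[d]$ and $a,b\in[w]$. Let $T_{ab}$ be the $d\times d$ matrix obtained by fixing $a,b$. Its four *flattenings* are the matrices whose row and column indices are

$$(i\mid abj),\qquad(ia\mid bj),\qquad(ib\mid aj),\qquad(iab\mid j).$$

**Lemma 2.** *Suppose $T_{ab}=T_{ba}$ and all four flattenings have operator norm at most $\beta$. Then, for an absolute constant $C$,*

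$$\mathbb E\Big\|\sum_{a,b}(Z_aZ_b-\mathbf 1_{a=b})T_{ab}\Big\|_{\rm op}\le C\sqrt{\beta|T|}.$$

*Proof.* Write $T(x,y)=\sum x_ay_bT_{ab}$, and let $Y$ be an independent copy of $Z$. By Jensen's inequality, the left side is at most

$$\mathbb E\|T(Z,Z)-T(Y,Y)\|_{\rm op}=\mathbb E\|T(Z+Y,Z-Y)\|_{\rm op}\le4\,\mathbb E\|T(Z,Y)\|_{\rm op}.$$

For Gaussians, the last step is rotation invariance. For signs, $(Z+Y)/2$ and $(Z-Y)/2$ have complementary supports and, given those supports, independent signs. Filling in their zero entries with independent signs can only increase the expected norm.

Let $\|\cdot\|_{S_4}$ denote the Schatten norm. For any matrices $A_a$ of a common size,

$$\mathbb E\Big\|\sum_aZ_aA_a\Big\|_{S_4}^4\le2\big\|[A_1\cdots A_w]\big\|_{S_4}^4+2\big\|[A_1^\top\cdots A_w^\top]\big\|_{S_4}^4.$$

Indeed, in the Gaussian case the left side equals

$$\operatorname{tr}\Big(\sum_aA_aA_a^\top\Big)^2+\operatorname{tr}\Big(\sum_aA_a^\top A_a\Big)^2+\sum_{a,b}\operatorname{tr}(A_aA_b^\top A_aA_b^\top).$$

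The third term is at most $\sum_{a,b}|A_aA_b^\top|^2$, which equals the second. For signs, one subtracts $2\sum_a\|A_a\|_{S_4}^4$.

Apply this inequality first in $Z$ and then in $Y$. It bounds $\mathbb E\|T(Z,Y)\|_{S_4}^4$ by four times the sum of $\|F\|_{S_4}^4$ over the flattenings $F$. Each summand is at most $\beta^2|T|^2$. Since the operator norm is at most the $S_4$ norm, the lemma follows. □

Define

$$K_{ia,jb}=\mathbb E[U_iU_j(Z_aZ_b-\mathbf 1_{a=b})],\qquad L_{ia,jb}=\mathbb E[W_{ia}W_{jb}],\qquad \widetilde L_{ia,jb}=L_{ib,ja}.$$

For both code distributions, $|K|^2=2\|P_2U^{\otimes2}\|_2^2\le2$. Also $|L|^2=|\widetilde L|^2=\mu_2\le1$. The residual

$$T=K-L-\widetilde L$$

has $|T|\le4$ and is symmetric in $a,b$ and in $i,j$. By these symmetries, only two flattenings need to be bounded.

First regard the tensors as operators on $d\times w$ matrices, with row index $ia$. Then $L$ is positive semidefinite with trace at most one. For unit $M$,

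$$\langle M,(K-L)M\rangle=\mathbb E\langle U,MZ\rangle^2-\mathbb E\langle M,W\rangle^2-\operatorname{tr}(M^\top\Sigma M).$$

Thus $\|K-L\|_{\rm op}\le2\tau+o(1)$ by (1) and (13). The operator $\widetilde L$ sends $M$ to $\mathbb E[WM^\top W]$, so $\|\widetilde L\|_{\rm op}=o(1)$ by (12). This flattening of $T$ has norm at most $2\tau+o(1)$.

Next contract the index $i$ with a unit vector $u$. The contraction of $K$ has norm $\sqrt2\,\|P_2(\langle u,U\rangle U)\|_2\le2\sqrt\sigma$. The contractions of $L$ and $\widetilde L$ have norm at most $\mathbb E\|W\|_{\rm op}$. This flattening of $T$ has norm $o(1)$.

Since $|U|=1$, Lemma 2 gives

$$\langle T,K\rangle=\mathbb E\Big[U^\top\sum_{a,b}(Z_aZ_b-\mathbf 1_{a=b})T_{ab}\,U\Big]\le O(\sqrt\tau)+o(1).$$

The trace bound on $L$ gives $|\langle T,L\rangle|\le2\tau+o(1)$ and $\langle L,\widetilde L\rangle=o(1)$. By symmetry, $\langle T,\widetilde L\rangle=\langle T,L\rangle$. Hence

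$$|T|^2=\langle T,K\rangle-2\langle T,L\rangle=O(\sqrt\tau)+o(1).$$

It follows that $|K|^2=2\mu_2+O(\tau^{1/4})+o(1)$. By (9),

$$a_2=\mu_2+O(\tau^{1/4})+o(1).\tag{14}$$

### B.4 Completion of the proof of Theorem 2

Take the correlated pair with $\rho=\tau$. Put $\xi=R_\rho/\rho$ and $\zeta=\langle W,W'\rangle$. Applying (2) to $W^{\otimes j}$ gives

$$\mathbb E\zeta^j=\mu_j+O(\tau).\tag{15}$$

Apply (2) to $U\otimes W$ and keep only level one. Since $W$ is constant on each cell,

$$\mathbb E\xi\zeta\ge\big|\mathbb E[(UZ^\top)\otimes W]\big|^2=\big|\mathbb E[B\otimes W]\big|^2=\mu_2+o(1).$$

Together with (9), (14), and (15), this yields

$$\mathbb E(\xi-\zeta)^2=O(\tau^{1/4})+o(1).$$

Clip $\xi$ to $[-1,1]$. This does not increase its distance from $\zeta$, and by (7) it changes its first $k$ moments by $o(1)$. Equations (9) and (15) now give

$$a_j=\mu_j+O(\tau^{1/8})+o(1)\qquad(1\le j\le k).\tag{16}$$

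For the optimal predictors, set $H_j=\sum_cp_c(W_cZ)^{\otimes j}$. By (5), the variables $\langle U,W_cZ\rangle$ and $\langle W_cZ,W_{c'}Z\rangle$ have bounded moments of every fixed order. Therefore (13) implies

$$\mathbb E\langle U^{\otimes j},H_j\rangle=\sum_cp_c\,\mathbb E\langle U,W_cZ\rangle^j=\mu_j+O(\tau)+o(1).$$

Moreover, $\langle W_cZ,W_{c'}Z\rangle$ has mean $\langle W_c,W_{c'}\rangle$ and variance at most $2\|W_c\|_{\rm op}^2$. By (12), $\|H_j\|_2^2=\mu_j+o(1)$. As $H_j$ has degree at most $j$,

$$\|P_{\le j}U^{\otimes j}-H_j\|_2^2=a_j-2\,\mathbb E\langle U^{\otimes j},H_j\rangle+\|H_j\|_2^2=O(\tau^{1/8})+o(1).\tag{17}$$

Finally, $\mathbb E\langle U,WZ\rangle=\mathbb E\langle B,W\rangle\ge\mathbb E|W|^2$. The same variance bound gives

$$\mathbb E|WZ|^2\le\mathbb E|W|^2+\sum_c\sqrt{2p_c}\,\|W_c\|_{\rm op}=\mathbb E|W|^2+o(1).$$

Since $\sqrt{\mu_k}\le\mathbb E|W|^k\le\mathbb E|W|^2$,

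$$\mathbb E|U-WZ|^2\le1-\sqrt{\mu_k}+o(1).\tag{18}$$

Choose $\tau$ small in terms of $k,\eta$, and then choose $\sigma_0$. Equations (13), (16), (17), and (18) give the four assertions. □

### B.5 Proof of Proposition 1

Suppose $v\in\mathbb R^n$. Let $Z_1,\dots,Z_n,G$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of $v$. Set

$$Z=(Z_1,\dots,Z_n),\qquad X=\sum_sv_sZ_s+\sqrt{1-|v|^2}\,G,\qquad U=X/|X|.$$

Then $X$ is standard Gaussian, so $U$ is uniform on the sphere. In the correlated pair, $(v',G')$ is drawn independently. The law of large numbers gives $R_\rho-\rho\langle v,v'\rangle\to0$ in probability. Apply bounded convergence and (9), and then let $\rho\to0$. □

### B.6 Proof of Corollary 1

Let $M$ be a unit top eigenvector of $L$, with eigenvalue $\lambda$. Since $\operatorname{tr}L\le1$ and $|\langle M,W\rangle|\le1$,

$$\mathbb E|\langle M,W\rangle|\ge\mathbb E\langle M,W\rangle^2=\lambda\ge|L|^2=\mu_2\ge\mu_k.$$

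Also $\mathbb E\min_\pm|U\pm MZ|^2=2-2\mathbb E|\langle U,MZ\rangle|$. Part 1 follows from (13) and (16), since $\tau$ is arbitrary.

For part 2, an odd degree suffices by Theorem 1. Conversely, take $v$ to be a uniform sign in Proposition 1. All even accuracies tend to one, while $a_1\to0$.

For part 3, support $v$ on three planar unit vectors with pairwise inner products $-1/2$. Varying their probabilities makes $q=\Pr(v\ne v')$ range over $[0,2/3]$. Proposition 1 gives $\ell_1\to3q/2$ and $\ell_3\to9q/8$. □

## C Proof of Theorem 3

We use Talagrand's (1996) inequality $\mathsf W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$, valid for the standard Gaussian law $\gamma$ in every dimension. In this appendix, $o(1)$ refers to the given sequence of worlds. The case $k=1$ is trivial, so assume $k\ge3$.

Fix $p>0$ and condition on an event $E$ of probability at least $p$. The conditional laws of $U$ and $Z$ have densities at most $1/p$ with respect to their original laws. By concentration and Talagrand's inequality, we can attach random vectors $\widetilde U,\widetilde Z$ having the original marginal laws, with

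$$\|U-\widetilde U\|_2=o(1),\qquad \|Z-\widetilde Z\|_2^2\le2\ln(1/p).$$

Thus $\widetilde Z$ is a Gaussian code for the original world, and $|\mathbb E\widetilde U\widetilde Z^\top|^2\le\alpha$. Under this coupling,

$$\begin{aligned}|B_E|^2=\mathbb E\langle U,B_EZ\rangle&\le\mathbb E\langle\widetilde U,B_E\widetilde Z\rangle+|B_E|\,\|U-\widetilde U\|_2+\|B_E\|_{\rm op}\|Z-\widetilde Z\|_2\\&\le\sqrt\alpha\,|B_E|+o(1),\end{aligned}$$

where the last step uses (10). Hence $|B_E|\le\sqrt\alpha+o(1)$, uniformly over codes and such events.

Fix $\eta$ and construct the charts as in Appendix B. Cells of probability below $p$ have total probability at most $Np$. Since $p$ is arbitrary, $\mathbb E(|W|-\sqrt\alpha)_+=o(1)$. Shrinking every chart to norm at most $\sqrt\alpha$ therefore changes (3) by $o(1)$.

The overlap of two independent shrunken charts, divided by $\alpha$, is a random variable $t\in[-1,1]$. It satisfies

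$$|a_1-\alpha\,\mathbb Et|\le\eta+o(1),\qquad |a_k-\alpha^k\,\mathbb Et^k|\le\eta+o(1).$$

Take expectations in $(1-t^k)/k\le1-t\le c_k(1-t^k)$, and let $\eta\to0$. This proves the displayed inequalities of the theorem. The right inequality gives $a_k\le\alpha^k+o(1)$. The left shows that codes with $a_1=\alpha-o(1)$ attain this value. Together they give the equivalence of optimizers. □

## D Proof of Theorem 4

**Upper bound.** Let $A_1,\dots,A_m$ be the task tensors. Consider the $2k$-linear form

$$D(u_1,\dots,u_{2k})=\frac1m\sum_t\langle A_t,u_1\otimes\cdots\otimes u_k\rangle\langle A_t,u_{k+1}\otimes\cdots\otimes u_{2k}\rangle-\prod_{s=1}^k\langle u_s,u_{k+s}\rangle.$$

At fixed unit vectors, this is an average of independent centered products of two standard Gaussians. Bernstein's inequality gives $\Pr(|D|>s)\le2e^{-cm\min(s,s^2)}$.

The unit sphere has a $1/(4k)$-net of size at most $(9k)^d$. By multilinearity, the supremum of $|D|$ is at most twice its maximum over tuples from the net. A union bound therefore gives, with probability at least $1-e^{-d}$,

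$$\sup_{|u|=|u'|=1}\Big|\frac1m\sum_ty_t(u)y_t(u')-\langle u,u'\rangle^k\Big|\le C_kr^{k+1},\qquad r=(d/m)^{1/(2k+2)}\le1.\tag{19}$$

On this event, fix any world and code. Put $F=m^{-1/2}(y_t(U))_{t\le m}$ and

$$e_j=\|P_jF\|_2^2-\|P_jU^{\otimes k}\|_2^2.$$

By (19), $\big|\|F\|_2^2-1\big|\le C_kr^{k+1}$, so $\sum_j|e_j|=O(1)$. By (2) and (19), $|\sum_je_j\rho^j|\le C_kr^{k+1}$ on $[0,1]$.

The polynomial $\sum_{j\le k}e_j\rho^j$ is consequently $O(r^{k+1})$ on $[0,r]$. Rescale this interval to $[0,1]$ and use equivalence of norms on polynomials of degree at most $k$. We get $|e_j|r^j=O(r^{k+1})$, and hence $e_j=O(r)$ for $j\le k$. Finally,

$$\widehat\ell_k-\ell_k=\|F\|_2^2-1-\sum_{j\le k}e_j=O(r).$$

**Lower bound.** Fix $\theta\in(0,1)$, and put $\Lambda=\ln(1/(1-\theta))$. Write $y=(y_1,\dots,y_m)$ and $V=\sqrt\theta\,y+\sqrt{1-\theta}\,G$, where $G$ is an independent standard Gaussian vector. Given the tasks, let $f$ be the density of $V$ relative to the standard Gaussian law $\gamma$.

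Let $h_n$ be the normalized Hermite polynomials. Given a state, Mehler's formula expresses the relative density of $V_t$ as $\sum_n\theta^{n/2}h_n(y_t)h_n(\cdot)$. For two fixed states $u,u'$, the Gaussians $y_t(u),y_t(u')$ have correlation $\langle u,u'\rangle^k$. Thus the inner product of their two densities has expectation $\sum_n\theta^n\langle u,u'\rangle^{kn}$. Independence of the tasks gives

$$\mathbb E_A\int f^2d\gamma=\mathbb E(1-\theta R_0^k)^{-m}\le\mathbb Ee^{m\Lambda R_0^2}\le(1-2m\Lambda/d)^{-1/2}.$$

Here we used $R_0^k\le R_0^2$, convexity of $-\ln(1-\theta x)$, and (6).

Assume $m\Lambda/d\le1/4$. Since relative entropy is at most $\ln\int f^2d\gamma$, Talagrand's and Jensen's inequalities give

$$\mathbb E_A\mathsf W_2^2(f\gamma,\gamma)\le4m\Lambda/d.$$

For each draw of the tasks, couple a standard Gaussian $Z\in\mathbb R^m$ optimally to $V$. Using $Z_t$ to predict $y_t$ shows that

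$$\mathbb E_A\widehat\ell_k\le4(1-\sqrt\theta)+8\Lambda/d.$$

On the other hand, Bessel's inequality for the orthonormal coordinates $X_i$ gives $a_1=|\mathbb EUZ^\top|^2\le m/d$. Choose $\theta$ close to one, and then choose $c$ small. The assumption $1\le m\le cd$ also gives $1/d\le c$, so both bounds are at most $\varepsilon$. □

## E Proof of Theorem 5

The law of large numbers in $L^1$ gives

$$\mathbb E|U-X/\sqrt d|^2\le\mathbb E\big|1-|X|^2/d\big|\to0.\tag{20}$$

Hence $\|\Sigma\|_{\rm op}\to0$, and $\sigma\to0$ by (1).

We next verify concentration. Reweight the law of $U$, and with it that of $X$, by a density at most $1/p$. Marton's (1986) inequality couples any law $\nu$ to a product law $\mu$ on $d$ coordinates so that the expected number of disagreements is at most $\sqrt{d\,\mathrm{KL}(\nu\|\mu)/2}$. Here that number is $O(\sqrt d)$. The squared coordinates are uniformly integrable under both laws, so the expected squared distance is $o(d)$. Equation (20) holds under both laws as well. The worlds are therefore concentrated.

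For any Gaussian code, choose a unit vector $v_i$ in the direction of $\mathbb E[X_iZ]$, arbitrarily if this vector vanishes. Put $G_i=\langle v_i,Z\rangle$. By (20),

$$a_1=\frac1d\sum_i(\mathbb E X_iG_i)^2+o(1).$$

Among couplings of $X_i$ with a standard Gaussian $G$, the monotone coupling $(Q_i(G),G)$ uniquely maximizes the expected product (Villani, 2003, Chapter 2). Thus $0\le\mathbb EX_iG_i\le r_i$. Equality holds for every $i$ when $X_i=Q_i(Z_i)$. It follows that

$$\alpha=\frac1d\sum_ir_i^2+o(1),$$

which is bounded away from zero. Theorem 3 now gives the optimal degree-$k$ accuracy. It also shows that every asymptotically optimal sequence satisfies

$$\frac1d\sum_i(r_i-\mathbb EX_iG_i)\to0.\tag{21}$$

Finally, fix one law in the list, with monotone map $Q$ and optimal value $r$. Any sequence of couplings $(X,G)$ with $\mathbb EXG\to r$ converges weakly to the monotone coupling, by tightness, uniform integrability, and uniqueness. The function $(x-Q(g))^2$ is continuous outside a null set of the limit. It is uniformly integrable because the marginals are fixed. Hence $\mathbb E(X-Q(G))^2\to0$.

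The list is finite, so for every $\varepsilon>0$ there is $\delta>0$ such that $r_i-\mathbb EX_iG_i\le\delta$ implies $\mathbb E(X_i-Q_i(G_i))^2\le\varepsilon$. By (21), this covers all but $o(d)$ indices. Each remaining index contributes at most four. Letting $\varepsilon\to0$ completes the proof. □
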